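# Sharing One Slotted Channel in Multi-Agent Coverage Control: Near-Tight Airtime Bounds for Approximate Voronoi Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voronoi-based coverage algorithms usually require every agent to hear all of its Voronoi neighbors. On a shared wireless channel, one such exchange among $N$ agents can take $\Omega(N)$ time slots, even at a centroidal configuration. This paper shows that in the plane the bottleneck can be removed. We consider one slotted collision channel, adjustable broadcast radii, and positions with $L$ binary digits. We give a deterministic algorithm with which, in any planar configuration, every agent encloses its Voronoi cell between two polygons that differ by a dilation of ratio $1-\varepsilon$. For $2^{-L}\le\varepsilon\le1/2$ it takes $O(L^3\varepsilon^{-1/2}\log(1/\varepsilon))$ slots. Agents transmit only their own positions, with no requests, acknowledgments or relaying. For densities bounded above and away from zero, the resulting control law converges to the set of centroidal Voronoi configurations. In the unit square with $N\le2^L$ and packets that hold one position, we prove that the optimal number of slots is $\min\{N,\varepsilon^{-1/2}\}$ up to factors polynomial in $L$. In the unit cube, by contrast, finding the centroids to constant accuracy needs $\Omega(N/L)$ slots once $L\ge4\log N+O(1)$.

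## I. Introduction

Mobile sensors that deploy over a region usually coordinate through a shared wireless spectrum. Nearby transmissions interfere, so the size of a workable network is limited by the airtime that coordination consumes. Counting messages does not measure this cost. A planar Voronoi diagram has fewer than $3N$ edges, yet the corresponding messages may have to be sent almost one at a time.

Ajina, Tabatabai and Nowzari [1] take spectrum congestion as their motivation for a deployment algorithm in which agents only push information and choose their own broadcast ranges. They leave for future work the question of how agents should select channels so that packets are not lost. Behind it lies a more basic question: how much spectrum does Voronoi-based coordination need, and must the amount grow in proportion to the network? This paper answers that question for a slotted channel, up to factors polynomial in the number of bits in a position.

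*Literature review:* Distributed descent toward Voronoi centroids goes back to [2], which includes a procedure for enlarging the communication radius until the cell is determined. Triggered strategies reduce how often information is refreshed [1], [3], [4]. Gossip coverage [5] avoids the exchange with all Voronoi neighbors by maintaining territories that are updated in pairs. Exact cells can be computed by message passing in sensor networks [6] and, under a smoothness condition, in logarithmically many rounds on the interference-free congested clique [7]. To our knowledge, no earlier method computes or approximates all Voronoi cells of an arbitrary configuration, under interference, in a number of slots sublinear in $N$.

Our channel is a version of the protocol model [8] with the uncertain ranges of [9]. In a related model, some connected topology can always be scheduled in polylogarithmically many slots [10], but that topology need not contain the Voronoi neighbors. Over-the-air methods use interference to compute averages for formation control [11].

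Approximate Voronoi diagrams and neighborhoods [12]–[14] guarantee that each point is assigned to an approximately nearest site. This does not locate centroids, because a thin cell can change drastically under such a reassignment.

We use several known ideas. Inner and outer cells, and the resulting centroid bound, come from [15], [3], [1]. The pairs of squares below form a standard well-separated pair decomposition [16], and periodic spatial reuse is standard [8]. Our probes solve a form of the bridge problem of [17], and our refinement rule is a variant of the sandwich algorithm [18]. Nondegeneracy of the limit points of the exact Lloyd iteration was proved in [19].

*Statement of contribution:* For agents with a common slot clock, adjustable radii and $L$-bit positions, we prove three results.

1. In the plane, all agents can enclose their Voronoi cells to relative accuracy $\varepsilon\in[2^{-L},1/2]$ in $O(L^3\varepsilon^{-1/2}\log(1/\varepsilon))$ slots, for every configuration (Theorem 1). For fixed $\varepsilon$ and $L=O(\log N)$, this replaces $\Omega(N)$ by $O(\log^3N)$.
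2. For densities bounded above and away from zero, the resulting control law converges to the set of centroidal Voronoi configurations. It reaches relative centroidal error $\theta$ in $\theta^{-5/4}$ slots, up to a factor polynomial in $\log(1/\theta)$ and the initial word length (Theorem 2).
3. The exponent $1/2$ in the first result is optimal, even among randomized protocols with relaying, coding and acknowledgments. In three dimensions, nearly linear airtime is necessary in the worst case, already at constant accuracy (Theorem 3).

The main new step reduces the boundary between two separated planar clusters to a concave function of one variable. A few agents describe that boundary accurately enough for all cells on both sides, however thin the cells are, and these agents can identify themselves by listening.

Unlike [1], we assume synchronized slots. The lower bounds concern the computation of cells and centroids, and do not cover deployment methods that avoid computing them.

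## II. Preliminaries

We write $\overline B(p,r)$ for a closed Euclidean ball and $|S|$ for the area of $S$. Logarithms are in base two. Let $Q\subset[0,1]^2$ be a convex polygon with nonempty interior. Let $\phi$ be a measurable density on $Q$ with $0<\phi_{\min}\le\phi\le\phi_{\max}$, and put $\kappa=\phi_{\max}/\phi_{\min}$. The mass and centroid of $S\subset Q$ are
$$M_S=\int_S\phi(q)\,dq,\qquad C_S=\frac1{M_S}\int_Sq\,\phi(q)\,dq .$$

### A. Voronoi partition

For distinct positions $P=(p_1,\dots,p_N)$ in $Q$, the cell of agent $i$ is
$$V_i=\{q\in Q:\|q-p_i\|\le\|q-p_j\|\text{ for all }j\}.$$
The configuration is *centroidal* if $p_i=C_{V_i}$ for all $i$.

### B. Space partition with incomplete information

**Definition 1.** An *$\varepsilon$-enclosure* of $V_i$ is a convex polygon $U_i\subset Q$ such that
$$W_i:=p_i+(1-\varepsilon)(U_i-p_i)\ \subset\ V_i\ \subset\ U_i .$$

The sets $W_i$ and $U_i$ play the roles of the guaranteed and dual-guaranteed cells of [1], [3]. The error is relative in every direction, so the definition remains meaningful for thin cells.

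**Lemma 1 (Centroid bound).** Let $U_i$ be an $\varepsilon$-enclosure with $\varepsilon\le1/2$. Put $R_i=\max_{q\in U_i}\|q-p_i\|$ and $e_i=2R_i(1-M_{W_i}/M_{U_i})$. Then
$$\|C_{V_i}-C_{W_i}\|\le e_i\le4\kappa\varepsilon R_i,\qquad M_{V_i}R_i^2\le256\kappa\int_{V_i}\|q-p_i\|^2\phi(q)\,dq .$$

*Proof:* See Appendix A.

### C. Facility location

The coverage cost and the centroidal error are
$$\mathcal H(P)=\sum_i\int_{V_i}\|q-p_i\|^2\phi(q)\,dq,\qquad \mathcal E(P)=\sum_iM_{V_i}\|p_i-C_{V_i}\|^2 .$$
Evaluating any other configuration $P'$ on the cells of $P$ and applying the parallel axis theorem gives
$$\mathcal H(P')\le\mathcal H(P)-\sum_iM_{V_i}\big(\|p_i-C_{V_i}\|^2-\|p_i'-C_{V_i}\|^2\big).\tag{1}$$
In particular $0\le\mathcal E\le\mathcal H$. We call $\mathcal E/\mathcal H$ the *relative centroidal error*. It vanishes exactly at centroidal configurations.

## III. Problem Statement

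Agents obey $\dot p_i=u_i$ with $\|u_i\|\le s_{\max}$. While they communicate, they rest at distinct points of $Q\cap2^{-L}\mathbb Z^2$, where $L\ge1$. Each agent knows its position, $Q$, $L$, the accuracy $\varepsilon$, the slot number and the constant $\gamma$ below. Agents need neither identifiers nor the value of $N$.

In each slot an agent either listens or transmits a packet of $\nu$ bits with a radius $r$ of its choice. A transmission from $p$ has a *footprint* $F$ with
$$\overline B(p,r)\subset F\subset\overline B(p,\gamma r),\tag{2}$$
where $\gamma>1$ is fixed. A listener receives a packet if it lies in the footprint of that packet and of no other. Otherwise it receives nothing. A protocol must work for every choice of footprints satisfying (2).

Unless stated otherwise, a packet holds exactly one position, so $\nu=2(L+1)$ in the plane. Implied constants may depend on $\gamma$.

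**Problem 1.** Choose transmission slots and radii so that, in as few slots as possible and for every configuration, each agent obtains an $\varepsilon$-enclosure of its cell. Use these enclosures to drive the network to the set of centroidal configurations.

**Remark 1.** Hearing every Voronoi neighbor is expensive even at equilibrium. Take $\phi\equiv1$ on the unit square, let $n$ be a power of two, and place $N=2n$ agents at $((k-\frac12)/n,\frac14)$ and $((k-\frac12)/n,\frac34)$ for $k=1,\dots,n$. This configuration is centroidal, and each lower agent has a Voronoi neighbor directly above it.

An upper transmission is certain to reach the lower row only if $r\ge1/2$. Its footprint may then cover all lower agents within horizontal distance $(\gamma-1)/2$. In the worst case, at most $1+2/(\gamma-1)$ of the $n$ vertical messages succeed in a slot. The exchange therefore takes $\Omega(N)$ slots.

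## IV. Algorithm Design

Throughout this section, $2^{-L}\le\varepsilon\le1/2$.

### A. Information Required

For $0\le\ell\le L+1$, the *square of level $\ell$* with index $(i,j)\in\mathbb Z^2$ is $2^{-\ell}([i,i+1)\times[j,j+1))$. A *link* is a pair of squares of the same level whose indices differ by 2 or 3 in the maximum norm. It is *occupied* if both squares contain agents.

**Lemma 2 (Links).** Any two agents lie in opposite squares of a link of some level $1\le\ell\le L+1$. The links of each level can be divided into 40 fixed classes so that links in the same class share no square.

*Proof:* See Appendix B.

Fix an occupied link of level $\ell\ge1$, and let $A$ and $B$ be the sets of agent positions in its two squares. Rescale by $2^\ell$, take the $x$-axis along a coordinate in which the indices differ by at least 2, and put the origin midway between the centers of the squares. In these *link coordinates*, which depend only on the link,
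$$A\subset[-2,-\tfrac12]\times[-2,2],\qquad B\subset[\tfrac12,2]\times[-2,2],\qquad Q\subset\{|y|\le Y\},\tag{3}$$
where $Y=2^{\ell+1}$.

Let $d_A$ and $d_B$ be the distances to $A$ and $B$. For fixed $y$, the function $d_A(x,y)^2-d_B(x,y)^2$ is continuous and piecewise affine in $x$, with slopes of the form $2(b_x-a_x)\ge2$. It therefore has a unique zero $\xi(y)$. The points $z(y)=(\xi(y),y)$ form the boundary between the two clusters. The *slack* of $p\in A\cup B$ at height $y$ is
$$\sigma_y(p)=\|z(y)-p\|^2-d_A(z(y))^2\ \ge0 .$$

**Definition 2.** A subset of $A\cup B$ is *sufficient* if, for every $|y|\le Y$, it contains a point of $A$ and a point of $B$ whose slacks at height $y$ are at most $\varepsilon$.

The tolerance does not grow with $|y|$. Keeping one arbitrary agent from each small subsquare would not achieve this, since it can produce slacks proportional to $|y|$.

**Proposition 1.** Let $S_i$ be a set of agent positions that contains a sufficient set for every occupied link containing $p_i$. Then
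$$U_i=\{q\in Q:\|q-p_i\|\le\|q-p\|\text{ for all }p\in S_i\}\tag{4}$$
is an $\varepsilon$-enclosure of $V_i$.

*Proof:* See Appendix C.

### B. Broadcasting Range and Slot Selection

Let $K=\lceil8+6\gamma\rceil$. A *round of level $m$* consists of $K^2$ slots, and each square of level $m$ has at most one speaker in it. The speaker of square $(i,j)$ transmits its own position
$$\text{in slot }(i\bmod K,\ j\bmod K)\quad\text{with radius }6\cdot2^{-m}.\tag{5}$$

Suppose that each square of level $\ell$ is either idle or has a test point known to all of its agents. A *query* consists of rounds of levels $m=L+1,L,\dots,\ell$. In each level-$m$ subsquare of a non-idle square, the speaker is the agent nearest to the test point, with ties broken lexicographically.

**Lemma 3 (Queries).** Every agent can decide from the packets it has received whether it is a speaker. At the end of a query, the agent nearest to the test point in each nonempty, non-idle square is known to all agents in that square and in every square linked to it.

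*Proof:* See Appendix D.

A query takes $O(L)$ slots and serves all squares of the level at once. Test points are never transmitted, because all agents of a link compute them from the same earlier answers.

### C. Decision Control Law

We now choose the test points, and hence who speaks. For $a\in A$ and $b\in B$, let $\lambda=b_x/(b_x-a_x)$. By (3), $\lambda\in[\frac15,\frac45]$. Define
$$\alpha_{ab}=\lambda\|a\|^2+(1-\lambda)\|b\|^2\in[0,8],\qquad\beta_{ab}=\lambda a_y+(1-\lambda)b_y\in[-2,2],$$
$$h_{ab}(y)=\alpha_{ab}-2\beta_{ab}\,y,\qquad g(y)=\min_{a\in A,\,b\in B}h_{ab}(y).$$
The function $g$ is concave. Put $\eta=\varepsilon/25$, and call $(a,b)$ *tight at $y$* if $h_{ab}(y)\le g(y)+\eta$. The bisector of $a$ and $b$ meets height $y$ at the abscissa
$$x_{ab}(y)=\frac{\|b\|^2-\|a\|^2-2y(b_y-a_y)}{2(b_x-a_x)} .$$

**Lemma 4 (Reduction to one variable).**

(i) For all $a\in A$, $b\in B$ and $y\in\mathbb R$,
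$$h_{ab}(y)-g(y)=\lambda\sigma_y(a)+(1-\lambda)\sigma_y(b)\ge\tfrac15\max\{\sigma_y(a),\sigma_y(b)\}.\tag{6}$$

(ii) If $|x-\xi(y)|\le\eta/3$, then points of $A$ and $B$ nearest to $(x,y)$ form a pair that is tight at $y$.

(iii) $|\xi(Y)|\le4+4Y$. If $(a,b)$ is tight at $Y$, then $|\xi(y)-x_{ab}(y)|\le20$ for all $y\in[0,Y]$.

*Proof:* See Appendix E.

A query with test point $(x,y)$ in both squares reveals the sign of $d_A^2-d_B^2$ there, which is the sign of $x-\xi(y)$. A *probe at height $y$* starts from an interval $J$ containing $\xi(y)$. It bisects $J$ by queries until its length is at most $\eta/3$, and then queries the midpoint. By Lemma 4(ii), the probe returns a tight pair after $O(\log(\operatorname{length}(J)/\eta))$ queries.

**Algorithm 1: Decision Control Law.** All agents of a link perform:

1. Probe height $Y$ with $J=[-4-4Y,\,4+4Y]$, and stop if either square is silent. Call the result $(a^\circ,b^\circ)$. In steps 2 and 3, a probe at height $y$ uses $J=x_{a^\circ b^\circ}(y)+[-20,20]$.
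2. Probe height $0$ and place $[0,Y]$ in a queue.
3. While the queue is nonempty, remove its first interval $[y_1,y_2]$. Let $\beta_1,\beta_2$ be the coefficients of the pairs returned at its endpoints. If
$$\Delta:=2(\beta_2-\beta_1)(y_2-y_1)>3\eta,\tag{7}$$
probe the midpoint and append both halves to the queue.
4. Repeat steps 1–3 with the $y$-axis reversed.

**Proposition 2.** Algorithm 1 ends after $O(L\varepsilon^{-1/2}\log(1/\varepsilon))$ queries, uniformly over all links and configurations. On an occupied link, the positions returned by its probes form a sufficient set.

*Proof:* See Appendix F.

### D. Motion Control Law

Given an enclosure, agent $i$ computes $C_{W_i}$, the bound $e_i$ of Lemma 1, and a point $m_i$ of $2^{-L}\mathbb Z^2$ nearest to $C_{W_i}$. If
$$m_i\in\operatorname{int}W_i\quad\text{and}\quad\|p_i-C_{W_i}\|\ge3(e_i+2^{-L}),\tag{8}$$
it travels straight to $m_i$ at speed $s_{\max}$. Otherwise it stays. The agent needs $\phi$ only on $U_i$.

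**Lemma 5 (Descent).** Agents never meet under this law. The new configuration $P^+$ satisfies
$$\mathcal H(P)-\mathcal H(P^+)\ge\tfrac34\max\big\{0,\ \mathcal E(P)-2^{17}\kappa^3\varepsilon^2\mathcal H(P)-80N\kappa\phi_{\max}2^{-L}\big\}.$$

*Proof:* See Appendix G.

## V. Shared-Channel Broadcasting Algorithm

We now assemble these components into one *frame*.

**Algorithm 2: One frame with parameters $(L,\varepsilon)$.** Agent $i$ performs:

1. For each level $\ell=1,\dots,L+1$ and each of its 40 classes, run Algorithm 1 on the link of that class containing $p_i$, if there is one. Every run is allotted the number of queries in Proposition 2, and a link that finishes early stays idle.
2. Form $U_i$ by (4) from all positions received in this frame.
3. Apply the motion control law during a silent interval of length $\sqrt2/s_{\max}$.

**Theorem 1.** Let $2^{-L}\le\varepsilon\le1/2$. For any number of agents at distinct points of $Q\cap2^{-L}\mathbb Z^2$, and any footprints satisfying (2), steps 1 and 2 give every agent an $\varepsilon$-enclosure of its Voronoi cell in
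$$O\big(L^3\varepsilon^{-1/2}\log(1/\varepsilon)\big)$$
slots. Every packet contains only the position of its sender.

*Proof:* Links in one class share no square, so each square has at most one test point in each query. By Lemma 3 and induction on the queries, all agents of a link receive the same answers and compute the same next test point. By Proposition 2, each agent learns a sufficient set for every occupied link that contains it. Proposition 1 then gives the enclosure. There are $40(L+1)$ runs, each has $O(L\varepsilon^{-1/2}\log(1/\varepsilon))$ queries, and each query takes $O(L)$ slots. ∎

Steps 1 and 2 do not use $\phi$. They can therefore supply approximate cells to other Voronoi-based control laws as well.

## VI. Convergence Analysis of the Shared-Channel Broadcasting Algorithm

Let the initial positions be distinct points of $Q\cap2^{-L_0}\mathbb Z^2$, with $L_0\ge1$. In frame $k=1,2,\dots$, run Algorithm 2 with
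$$\varepsilon_k=(k+3)^{-1/2},\qquad L_k=4L_0+4+\lceil\log(k+3)\rceil .\tag{9}$$
The grids are nested and $2^{-L_k}\le\varepsilon_k\le1/2$, so Theorem 1 applies in every frame, with packets of $2(L_k+1)$ bits. Let $P^k$ be the configuration at the start of frame $k$.

**Theorem 2.** Under (9), the cost $\mathcal H(P^k)$ is nonincreasing, and $P^k$ converges to the set of centroidal Voronoi configurations. Every limit point has distinct positions. For each $\theta\in(0,1)$, a configuration with $\mathcal E\le\theta\mathcal H$ is reached within
$$O\big(\theta^{-5/4}(L_0+\log(1/\theta))^6\big)$$
slots. The implied constant depends only on $\gamma$, $\kappa$ and $|Q|$.

*Proof:* Write $\mathcal H_k=\mathcal H(P^k)$ and $\mathcal E_k=\mathcal E(P^k)$. A disk centered at $p$ minimizes $\int_S\|q-p\|^2dq$ for a given area, so this integral is at least $|S|^2/(2\pi)$. With the Cauchy–Schwarz inequality, this gives
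$$\frac{\phi_{\min}|Q|^2}{2\pi N}\le\mathcal H\le2\phi_{\max}|Q| .\tag{10}$$
Since $N\le4^{L_0+1}$, we have $2^{-L_k}\le1/(N^2k)$. Lemma 5 and (10) then yield
$$\mathcal H_k-\mathcal H_{k+1}\ge\tfrac34\max\{0,\ \mathcal E_k-c_0\mathcal H_k/k\},\qquad c_0=2^{17}\kappa^3+\frac{160\pi\kappa^2}{|Q|^2}.\tag{11}$$
Hence $\mathcal H_k$ is nonincreasing, its decrements tend to zero, and $\mathcal E_k\to0$.

Let $P^k\to\bar P$ along a subsequence. Suppose that the set $I$ of agents converging to some point $x$ has at least two elements. The points of $Q$ strictly closer to $x$ than to every other limit position have positive mass, and each eventually lies in $\bigcup_{i\in I}V_i$. Along a further subsequence, some fixed $i\in I$ therefore has $M_{V_i}\ge\mu>0$.

Choose $j\in I\setminus\{i\}$. The cell $V_i$ lies on one side of the bisector of $p_i$ and $p_j$. By inequality (14) in Appendix G, its centroid is at distance at least $\mu/(6\phi_{\max})$ from that bisector. The distance from $p_i$ to the bisector tends to zero, which contradicts $\mathcal E_k\to0$.

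So $\bar P$ has distinct positions. Masses are positive at such a configuration, and masses and centroids are continuous there. Thus $\mathcal E(\bar P)=0$ and $\bar P$ is centroidal. Compactness of $Q^N$ gives convergence to the set.

Finally, if $k\ge2c_0/\theta$ and $\mathcal E_k>\theta\mathcal H_k$, then (11) gives $\mathcal H_{k+1}\le(1-3\theta/8)\mathcal H_k$. By (10), this happens $O(\theta^{-1}\log2N)$ times. Put $\Lambda=L_0+\log(1/\theta)$. Some frame with index $O(\Lambda/\theta)$ then has $\mathcal E_k\le\theta\mathcal H_k$. Up to that frame $L_k=O(\Lambda)$, so frame $k$ takes $O(\Lambda^4k^{1/4})$ slots. The total is $O(\theta^{-5/4}\Lambda^{21/4})$. ∎

## VII. Lower Bounds

In this section protocols are unrestricted within the channel model. They may use randomness, identifiers, knowledge of $N$, collision detection and arbitrary $\nu$-bit packets, including requests, acknowledgments and relayed data. The model and Definition 1 extend directly to three dimensions.

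**Theorem 3.** There are constants $c,c'>0$, depending only on $\gamma$, with the following property. Let $\phi\equiv1$. Suppose that, for every configuration of $N$ agents on the grid and every choice of footprints, a protocol gives all agents their centroids to within distance $\zeta$ after $T$ slots, with probability at least $1/2$.

(a) If $Q=[0,1]^2$, $N\le2^L$ and $\zeta\ge2^{-L}$, then $(\nu+1)T\ge c\min\{N,\zeta^{-1/2}\}-2$.

(b) If $Q=[0,1]^3$, $L\ge4\log N+c'$ and $\zeta\le1/40$, then $(\nu+1)T\ge N/4-1$.

*Proof:* We first bound the information that can enter a small cluster. Suppose that the agents form two groups, with fixed positions $A$ and with positions $B$ that depend on a string $\omega\in\{0,1\}^m$. Suppose also that
$$\operatorname{diam}A\le(\gamma-1)\operatorname{dist}(A,B)\quad\text{for all }\omega,\tag{12}$$
and that correct outputs of the agents in $A$ determine $\omega$. We claim that
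$$(\nu+1)T\ge m-1.\tag{13}$$

Give a transmission from $p\in B$ the footprint $\overline B(p,\gamma r)$ if $\overline B(p,r)$ meets $A$. Give all other transmissions the footprint $\overline B(p,r)$. By (12), each footprint from $B$ contains all of $A$ or none of it.

The effect of $B$ on $A$ in one slot is thus silence, one packet, or a collision. These are $2^\nu+2\le2^{\nu+1}$ possibilities. For fixed random bits, the outputs of $A$ depend only on the sequence of these effects, so they are correct for at most $2^{(\nu+1)T}$ strings $\omega$. Averaging over the random bits proves (13).

In both constructions, let $u$ be the largest number of the form $2^{-j}$ with $u\le\min\{1,\gamma-1\}/2$.

*(a)* Let $n\ge2$ be the largest power of two with $2n+2\le N$ and $(u/n)^2>32\zeta$. If there is none, the assertion is trivial for small $c$. Otherwise $n\ge c\min\{N,\zeta^{-1/2}\}$. Put $s=u/n$ and
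$$a_k=(ks,\tfrac14),\qquad b_k=(ks,\tfrac34+\omega_ks^2),\qquad0\le k\le n,$$
with $\omega_0=\omega_n=0$. Let $A=\{a_k\}$. Let $B$ consist of the $b_k$ and the remaining agents, which are placed at grid points of the side $y=1$. All positions lie on the grid because $s^2>2^{-L}$, and (12) holds. The agents on the top side are too far away to affect any point considered below.

Fix $1\le k\le n-1$. The cell of $a_k$ lies in the strip $|x-ks|\le s/2$ and contains the part of that strip with $0\le y\le1/2$. If $\omega_k=0$, it equals this rectangle, and its centroid has height $1/4$.

If $\omega_k=1$, the cell also contains all points with $|x-ks|\le s/4$ and $\frac12\le y\le\frac12+\frac{s^2}2$. Such a point is no closer to $b_k$ than to $a_k$, and for $j\ne k$,
$$(x-js)^2-(x-ks)^2\ge\tfrac{s^2}2\ge y-\tfrac12=(y-\tfrac14)^2-(\tfrac34-y)^2 .$$
The cell then has area at least $s^3/4$ above height $1/2$, and total area at most $s$. Its centroid has height at least $\frac14+\frac{s^2}{16}$.

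Since $\zeta<s^2/32$, a correct output of $a_k$ determines $\omega_k$. Now apply (13) with $m=n-1$.

*(b)* We may assume $N\ge2$. Let $n>N/4$ be the largest power of two with $2n\le N$. Put
$$D=\frac u{128n^2},\qquad\rho=uD,\qquad s=\frac\rho{2n},\qquad t=8D^2,$$
so that $s^2/\rho=4t$. For $1\le k\le n$, let
$$a_k=\Big(ks,\ \rho-\frac{(ks)^2}{2\rho},\ 0\Big),\qquad b_k=a_k+(0,\ \omega_kt,\ D).$$
Let $A=\{a_k\}$. Let $B$ consist of the $b_k$ and the remaining agents, which are placed on the top face of the cube. For suitable $c'$, all these points lie on the grid. Since $\operatorname{diam}A\le\rho$ and $\operatorname{dist}(A,B)\ge D$, condition (12) holds.

Suppose that $\omega_k=1$. Comparison with $b_k$ shows that each point $(x,y,z)$ of the cell of $a_k$ satisfies $2t(y-\rho)+2Dz\le t^2+D^2$. Since $z\ge0$, this gives $y\le\rho+t/2+1/16\le1/8$. The centroid therefore has $y\le1/8$.

Suppose that $\omega_k=0$, and let $q=a_k+\frac34(ks/\rho,1,0)\in Q$. For $j\ne k$,
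$$\|q-a_j\|^2-\|q-a_k\|^2=\|a_j-a_k\|^2+\frac{3(j-k)^2s^2}{4\rho}\ge3t,$$
$$\|q-b_j\|^2\ge\|q-a_j\|^2-2t .$$
Also $\|q-b_k\|>\|q-a_k\|$, and the top face is at distance $1>\|q-a_k\|$ from $q$. So the cell of $a_k$ contains $q$, whose $y$-coordinate is at least $3/4$.

The distance from the centroid of a convex body in $\mathbb R^3$ to a supporting plane is at least one quarter of the body's width in the normal direction [20]. The cell lies in $\{y\ge0\}$, so its centroid has $y\ge3/16$.

The two cases differ by at least $1/16>2\zeta$. Now apply (13) with $m=n$. ∎

**Corollary 1.** Let packets hold one position, and let $T^*$ be the least worst-case number of slots in which all agents can obtain $\varepsilon$-enclosures.

(a) In the unit square, if $N\le2^L$, $2^{-L}\le\varepsilon\le1/2$, and $n_*=\min\{N,\varepsilon^{-1/2}\}$ exceeds a constant, then $\Omega(n_*/L)\le T^*\le O(n_*L^4)$.

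(b) In the unit cube, if $N\ge8$, $L\ge4\log N+c'$ and $\varepsilon\le1/440$, then $\Omega(N/L)\le T^*\le O(NL)$.

*Proof:* For $\phi\equiv1$, Lemma 1 shows that an enclosure gives the centroid to within $6\varepsilon$ in the square. In the cube, the same argument gives $2\sqrt3\cdot3\varepsilon\le11\varepsilon$. The lower bounds follow from Theorem 3.

For the upper bounds, repeat level-$0$ queries with any fixed test point, among the agents that have not yet spoken in a level-$0$ round. Each query announces a new position to everyone, until a silent query shows that none remains. This gives exact cells after at most $N+1$ queries. It also works in the cube, with $K^3$ slots per round. In the square, run this procedure for at most $\lceil\varepsilon^{-1/2}\rceil+1$ queries, and use Theorem 1 if it has not finished. ∎

## VIII. Channel Model Extensions

Theorems 1 and 2 use the channel only through one property of a round: a level-$m$ speaker is heard by every other agent within distance $6\cdot2^{-m}$.

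*Additive interference.* Suppose that received power decays as distance to the power $-\chi$, with $\chi>2$. Suppose also that a packet is decoded when its power is at least $\tau$ times the sum of the noise $n_0>0$ and all other received powers.

Let level-$m$ speakers use power $2\tau n_0(6\cdot2^{-m})^\chi$, so that an intended listener receives at least $2\tau n_0$. At most $8j$ simultaneous speakers have index distance $jK$ from the sender. For $K\ge14$, each is at distance at least $(jK-7)2^{-m}\ge jK2^{-m}/2$ from the listener. The interference is therefore at most
$$2\tau n_0\sum_{j\ge1}8j\Big(\frac{12}{jK}\Big)^\chi ,$$
which is at most $n_0$ for a large constant $K=K(\chi,\tau)$. Theorems 1 and 2 thus hold in this model, with constants depending on $\chi$ and $\tau$. Theorem 3 is claimed only for model (2).

*Packet drops.* Suppose that each reception is also erased independently with probability at most a known constant $p_0<1$. A frame requires at most $2^{O(L)}$ receptions. If every slot is repeated $O(L+\log(1/\vartheta))$ times, a union bound shows that all of them succeed with probability at least $1-\vartheta$. The conclusion of Theorem 1 then holds with that probability and that additional factor.

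## IX. Conclusion and Future Work

On a slotted collision channel, planar agents can approximate all of their Voronoi cells with an airtime that depends on the size of the network only through the length of a position. Broadcasts of the agents' own positions suffice, and richer protocols can improve the worst case only by factors polynomial in that length. In three dimensions, the same task needs nearly linear airtime in the worst case.

The results are asymptotic. The constants have not been optimized, and we make no claim about performance in small networks. The exact power of $L$ remains open, as does the question of whether the common slot clock can be removed.

## Appendix A: Proof of Lemma 1

We omit the index $i$. Since $U$ has diameter at most $2R$,
$$\|C_V-C_W\|=\frac1{M_V}\Big\|\int_{V\setminus W}(q-C_W)\phi(q)\,dq\Big\|\le2R\Big(1-\frac{M_W}{M_V}\Big)\le e .$$
Also $|U\setminus W|=(1-(1-\varepsilon)^2)|U|\le2\varepsilon|U|$, which gives $e\le4\kappa\varepsilon R$.

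Let $v\in V$ be farthest from $p$, at distance $r\ge(1-\varepsilon)R\ge R/2$. The set $v+\frac14(V-v)\subset V$ has area $|V|/16$ and lies within $r/2$ of $v$. Its distance from $p$ is thus at least $R/4$. Therefore
$$\int_V\|q-p\|^2\phi(q)\,dq\ge\frac{\phi_{\min}|V|R^2}{256}\ge\frac{M_VR^2}{256\kappa}.\qquad∎$$

## Appendix B: Proof of Lemma 2

In the maximum norm, the indices of two distinct agents differ by at most 1 at level $0$ and by at least 2 at level $L+1$. At the first level where they differ by at least 2, the parent indices differ by at most 1. The difference at that level is therefore at most 3.

There are $7^2-3^2=40$ possible index differences, or 20 up to sign. The links with a given difference form disjoint paths. Taking alternate links along each path divides them into two classes. ∎

## Appendix C: Proof of Proposition 1

Clearly $V_i\subset U_i$. Let $q\in U_i$, and let $t\in[0,1]$ be maximal with $z=p_i+t(q-p_i)\in V_i$. By convexity, it suffices to prove that $t\ge1-\varepsilon$.

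Suppose that $t<1$. The segment from $p_i$ to $q$ lies in $Q$, so some $j\ne i$ has $\|z-p_j\|=\|z-p_i\|$, and no agent is closer to $z$. Use the coordinates of a link with $p_i$ and $p_j$ in opposite squares, given by Lemma 2. Then $z=z(y)$ for some $|y|\le Y$, and $\sigma_y(p_i)=0$.

By sufficiency, $S_i$ contains a point $p$ in the square of $p_j$ with $\sigma_y(p)\le\varepsilon$. The function $\psi(w)=\|w-p\|^2-\|w-p_i\|^2$ is affine. We have $\psi(p_i)\ge1$ by (3), and $\psi(q)\ge0$ by (4). Hence
$$\varepsilon\ge\sigma_y(p)=\psi(z)=(1-t)\psi(p_i)+t\psi(q)\ge1-t .\qquad∎$$

## Appendix D: Proof of Lemma 3

Two speakers that use the same slot of a level-$m$ round are more than $(K-1)2^{-m}\ge(7+6\gamma)2^{-m}$ apart. Any other agent within $6\cdot2^{-m}$ of a speaker is therefore listening and lies outside all other footprints. It receives the packet, and the position in the packet identifies the sender's square.

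A square of level $L+1$ contains at most one agent, so the first speakers know their role. For $m>\ell$, the level-$m$ speakers in one square of level $m-1$ are within $2\sqrt2\cdot2^{-m}$ of each other. They hear one another and so determine which of them speaks in the next round.

Finally, two points in the same square or in linked squares of level $\ell$ are within $4\sqrt2\cdot2^{-\ell}<6\cdot2^{-\ell}$ of each other. The last round thus reaches all the required agents. ∎

## Appendix E: Proof of Lemma 4

(i) Since $\lambda a_x+(1-\lambda)b_x=0$, every point $q=(x,y)$ satisfies
$$\lambda\|q-a\|^2+(1-\lambda)\|q-b\|^2=\|q\|^2+h_{ab}(y).$$
At $q=z(y)$, this reads
$$h_{ab}(y)=d_A(z(y))^2-\|z(y)\|^2+\lambda\sigma_y(a)+(1-\lambda)\sigma_y(b).$$
Slacks are nonnegative, and both vanish for some pair. Thus $g(y)=d_A(z(y))^2-\|z(y)\|^2$, and (6) follows.

(ii) Let $a$ and $a^*$ be points of $A$ nearest to $(x,y)$ and $z(y)$, respectively. The affine function $q\mapsto\|q-a\|^2-\|q-a^*\|^2$ is nonpositive at $(x,y)$, and its $x$-slope has magnitude $2|a_x-a^*_x|\le3$. Its value at $z(y)$ is $\sigma_y(a)$, so $\sigma_y(a)\le\eta$. The same holds in $B$, and the equality in (6) gives tightness.

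(iii) The point $z(Y)$ lies on the bisector of some pair, and (3) gives $|x_{ab}(Y)|\le4+4Y$ for every pair.

Now let $(a,b)$ be tight at $Y$. The function $h_{ab}-g$ is convex, is at most 8 at $0$, and is at most $\eta$ at $Y$. It is therefore at most 8 on $[0,Y]$, and by (6) both slacks lie in $[0,40]$ there. Consequently,
$$2(b_x-a_x)\,|\xi(y)-x_{ab}(y)|=|\sigma_y(a)-\sigma_y(b)|\le40 .$$
Since $b_x-a_x\ge1$, the claim follows. ∎

## Appendix F: Proof of Proposition 2

A link that is not occupied stops at its first query. For an occupied link, it suffices by symmetry to consider $[0,Y]$. By Lemma 4(iii), every probe starts from an interval containing $\xi(y)$, so every probe returns a tight pair. For an interval $[y_1,y_2]$ in the queue, let $h_1$ and $h_2$ be the affine functions returned at its endpoints.

*Sufficiency.* We have
$$\Delta=\big(h_1(y_2)-h_2(y_2)\big)+\big(h_2(y_1)-h_1(y_1)\big).$$
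The second term is at least $-\eta$, because $h_2\ge g$ and $h_1$ is tight at $y_1$. If the interval is not split, then $\Delta\le3\eta$, and so
$$h_1(y_2)\le h_2(y_2)+4\eta\le g(y_2)+5\eta .$$
The convex function $h_1-g$ is then at most $5\eta$ on the whole interval. By (6), both points of the corresponding pair have slack at most $25\eta=\varepsilon$ there. When the algorithm ends, the unsplit intervals cover $[0,Y]$.

*Number of splits.* For each real $y$, choose a pair attaining $g(y)$, with coefficients $\alpha(y)$ and $\beta(y)$. For $y<y'$, optimality at the two heights gives
$$2y\,\big(\beta(y')-\beta(y)\big)\le\alpha(y')-\alpha(y)\le2y'\big(\beta(y')-\beta(y)\big).$$
Thus $\beta$ is nondecreasing on $\mathbb R$, and $\alpha$ is nondecreasing on $[0,\infty)$ with values in $[0,8]$.

Consider an interval of length $w=y_2-y_1$, and let $h$ be the affine function chosen at $y_2+w$. We have $h_2(y_2)\le h(y_2)+\eta$ and $h_2(y_2+w)\ge h(y_2+w)$. Subtracting gives
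$$2\beta_2w\le2\beta(y_2+w)\,w+\eta .$$
The same comparison at $y_1$ and $y_1-w$ gives $2\beta_1w\ge2\beta(y_1-w)\,w-\eta$. By (7), a split therefore requires
$$2w\big(\beta(y_2+w)-\beta(y_1-w)\big)>\eta .$$

Every interval of length $w$ in the queue has the form $[mw,(m+1)w]$ with $m$ a nonnegative integer. If it is split and $m\ge2$, then
$$\alpha((m+2)w)-\alpha((m-1)w)>(m-1)\eta .$$
The left sides are nonnegative, and their sum over all $m\ge2$ is at most $3\cdot8=24$. If $n$ of these intervals are split, then $\eta\,n(n+1)/2\le24$. Including $m=0$ and $m=1$, at most $2+\sqrt{48/\eta}$ intervals of each length are split.

Since $\Delta\le8w$, no interval with $w\le3\eta/8$ is split. Only $O(\log(Y/\eta))=O(L)$ lengths occur, so there are $O(L\varepsilon^{-1/2})$ probes. The first takes $O(L)$ queries, and each later one takes $O(\log(1/\varepsilon))$. ∎

## Appendix G: Proof of Lemma 5

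We first record an elementary bound. Let $S\subset Q$ have positive mass and lie on one side of a line, and let $d$ be the distance from $C_S$ to that line. By Markov's inequality, at least half of the mass of $S$ lies within $2d$ of the line. That one-sided strip meets $Q$ in area at most $2\sqrt2\,d$. Hence
$$M_S\le6\phi_{\max}\,d .\tag{14}$$

The point $p_i$ and every point of $\operatorname{int}W_i$ are strictly closer to $p_i$ than to any other starting position. So is the segment traveled by agent $i$, which shows that agents never meet.

Put $\delta=2^{-L}$ and $r_i=e_i+\delta$. A moving agent has $\|m_i-C_{V_i}\|\le r_i$ and $\|p_i-C_{V_i}\|\ge2r_i$, by (8) and Lemma 1. By (1),
$$\mathcal H(P)-\mathcal H(P^+)\ge\tfrac34\sum_{i\text{ moves}}M_{V_i}\|p_i-C_{V_i}\|^2\ge0 .$$
It remains to bound the contribution to $\mathcal E(P)$ of the agents that stay.

If the second condition in (8) fails, then $\|p_i-C_{V_i}\|\le4r_i$. By Lemma 1, such agents contribute at most
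$$32\sum_iM_{V_i}(e_i^2+\delta^2)\le2^9\kappa^2\varepsilon^2\sum_iM_{V_i}R_i^2+32\phi_{\max}\delta^2\le2^{17}\kappa^3\varepsilon^2\mathcal H(P)+32\phi_{\max}\delta .$$

If the first condition fails, then $W_i$ lies on one side of a line through $m_i$. That line is within $\delta$ of $C_{W_i}$, so (14) gives $M_{W_i}\le6\phi_{\max}\delta$. Since $|U_i|\le4|W_i|$, we have $M_{V_i}\le4\kappa M_{W_i}\le24\kappa\phi_{\max}\delta$. Squared distances in $Q$ are at most 2, so such agents contribute at most $48N\kappa\phi_{\max}\delta$. Adding the two contributions proves the lemma. ∎

## References

[1] M. Ajina, D. Tabatabai, and C. Nowzari, "Asynchronous distributed event-triggered coordination for multi-agent coverage control," arXiv:1910.10803, 2019.

[2] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robot. Autom.*, vol. 20, no. 2, 2004.

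[3] C. Nowzari and J. Cortés, "Self-triggered coordination of robotic networks for optimal deployment," *Automatica*, vol. 48, no. 6, 2012.

[4] P. Zhu, J. Shi, C. N. Jones, and A. A. Malikopoulos, "Adaptive event-triggered model predictive coverage control with average update-rate regulation," arXiv:2610.15325, 2026.

[5] F. Bullo, R. Carli, and P. Frasca, "Gossip coverage control for robotic networks: Dynamical systems on the space of partitions," *SIAM J. Control Optim.*, vol. 50, no. 1, 2012.

[6] B. A. Bash and P. J. Desnoyers, "Exact distributed Voronoi cell computation in sensor networks," in *Proc. IPSN*, 2007.

[7] J. Jansson, C. Levcopoulos, and A. Lingas, "The Voronoi diagram of weakly smooth planar point sets in $O(\log n)$ deterministic rounds on the congested clique," arXiv:2404.06068, 2024.

[8] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

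[9] F. Kuhn, R. Wattenhofer, and A. Zollinger, "Ad hoc networks beyond unit disk graphs," *Wireless Networks*, vol. 14, no. 5, 2008.

[10] T. Moscibroda and R. Wattenhofer, "The complexity of connectivity in wireless networks," in *Proc. IEEE INFOCOM*, 2006.

[11] M. Epp, F. Molinari, and J. Raisch, "Over-the-air consensus-based formation control of heterogeneous agents: Communication-rate and geometry-aware convergence guarantees," arXiv:2603.10245, 2026.

[12] S. Har-Peled, "A replacement for Voronoi diagrams of near linear size," in *Proc. IEEE FOCS*, 2001.

[13] S. Arya and A. Vigneron, "Approximating a Voronoi cell," technical report, Hong Kong University of Science and Technology, 2003.

[14] J. Gudmundsson, M. P. Seybold, and S. Wong, "Approximating multiplicatively weighted Voronoi diagrams: Efficient construction with linear size," arXiv:2112.12350, 2021.

[15] W. Evans and J. Sember, "Guaranteed Voronoi diagrams of uncertain sites," in *Proc. Canadian Conf. Computational Geometry*, 2008.

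[16] P. B. Callahan and S. R. Kosaraju, "A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields," *J. ACM*, vol. 42, no. 1, 1995.

[17] D. G. Kirkpatrick and R. Seidel, "The ultimate planar convex hull algorithm?" *SIAM J. Comput.*, vol. 15, no. 1, 1986.

[18] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, vol. 48, 1992.

[19] M. Emelianenko, L. Ju, and A. Rand, "Nondegeneracy and weak global convergence of the Lloyd algorithm in $\mathbb R^d$," *SIAM J. Numer. Anal.*, vol. 46, no. 3, 2008.

[20] T. Bonnesen and W. Fenchel, *Theory of Convex Bodies*. BCS Associates, 1987.
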